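# Lower Bounds for Bayesian Exploration with Private Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian Exploration, a principal learns an unknown state through recommendations that self-interested agents are willing to follow. With $n$ private types and $K$ actions, a recommendation is one of $K^n$ menus. The policy of Immorlica, Mao, Slivkins and Wu runs for $K^n$ phases and is only approximately incentive-compatible. We show that these two drawbacks cannot both be removed. For every fixed $K\ge2$ we construct an instance, with exponentially many states, on which every exactly incentive-compatible policy loses a constant in each of the first $K^n/n^{O(1)}$ rounds. On the same instance, any fixed slack in the incentives allows regret polynomial in $n$ and logarithmic in the horizon.

We also determine the complexity of their benchmark. It is NP-hard to compute with three actions. It can be computed in time $K^n$ times a polynomial, and the exponent $n$ is optimal under the Strong Exponential Time Hypothesis (SETH). If incentives must be strict, and no type is indifferent between two actions under the prior, the optimal exponent of $K$ under SETH is $\log_2 n$.

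## 1 Introduction

A recommendation system learns about a product only when users try it, and users try it only when they expect to like it. Bayesian Exploration [10, 12] studies what a principal can learn under this constraint when her only instrument is control over information.

Immorlica, Mao, Slivkins and Wu [5] let the agents have different types. If types are public, or are reported after the recommendation, they obtain constant regret with a Bayesian incentive-compatible (BIC) policy. Their main result concerns private types. There the principal recommends a *menu*, which assigns an action to each type, and competes with $\mathrm{OPT}$, the expected reward of the best explorable menu. Their policy has regret $C\log T$ over $T$ rounds. However, it is only $\delta$-BIC, and it has as many phases as there are menus, so both $C$ and its running time are exponential in the number of types.

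**Our scope.** We ask how far this result can be improved. Let there be $n$ types and $K$ actions, and let $N$ be the length of the instance, written as a table.

**Regret.** Our first lower bound is unconditional (Theorem 3.1). For fixed $K$, there is an instance on which every BIC policy has regret at least $\frac1{16}\min\{T,\,K^n/n^{O(1)}\}$. On this instance a $\delta$-BIC policy has regret $O(n^2\log(2/\delta)+n\log T)$, and public types allow regret $O(n)$. The benchmark is the same in all three cases. Thus exact incentives and privacy together can force nearly one round per menu, even when each is cheap alone.

**Computation.** The work needed to determine what can be explored depends on how agents treat ties.

| Incentives | Task | Running time | Lower bound |
|---|---|---|---|
| BIC (Theorem 4.1) | compute $\mathrm{OPT}$ | $K^n\,\mathrm{poly}(N)$ | exponent of $K$ optimal under SETH; NP-hard for $K=3$ |
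| $\delta$-BIC, $\delta>0$ (Theorem 5.1) | construct a policy with regret $O(\log T)$ | polynomial | |
| strictly BIC, no ties under the prior (Theorem 6.1) | compute the corresponding benchmark | $n^{O(\log n)}K^{\log_2n}\,\mathrm{poly}(N)$ | exponent of $K$ optimal under SETH |

Here "optimal" means that the exponent cannot be multiplied by a constant below 1. Both SETH bounds hold even for constant-factor approximation.

**Our techniques.** A BIC policy can recommend a weakly dominated action only when it is certain that the action is harmless. With private types, certainty is hard to obtain, because one type can *mask* another by producing the same observation. The principal then needs a menu that moves all the masking types at once. For the regret bound, we arrange these menus along a Gray code so that each becomes persuasive only after its predecessor has been used. For the computational bound, such a menu encodes a satisfying assignment.

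Under strict incentives, information can instead be hidden by cancellation among types. By inclusion–exclusion, $2^k$ types can hide a bit until $k$ conditions hold at once. A recursion on hyperplane arrangements gives the matching algorithm.

**Discussion.** The instance of Theorem 3.1 has exponentially many states, so its bound is exponential in $n$ but not in $N$. Our constructions use exact ties and equal rewards. Some equal rewards are unavoidable, since otherwise an observation reveals the agent's type. As in [5], the constants in our general $O(\log T)$ bounds depend on the instance.

**Related work.** The closest work is [5]. Our "key" types extend its example of two types whose pooled rewards reveal nothing. Exploring in phases with maximal-support recommendations comes from [12, 5]. Kalvit, Slivkins and Gur [7] handle private types by posterior sampling, given warm-up data. Sellke and Slivkins [15] and Sellke [14] prove exponential lower bounds on exploration time, caused by concentrated priors and by the geometry of linear bandits, respectively. Those bounds do not involve hidden types. Strict incentives are considered in [11, 12, 2].

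A menu is a public signal in the sense of Bayesian persuasion [8]. Optimizing a sender's objective over public signals is hard [3, 1]. Those results do not apply directly here: our principal maximizes the agents' own reward, so full disclosure solves her one-round problem. We know of no earlier hardness result for explorability with private types.

We borrow three further ideas. Our sequence of menus is a variant of Kautz's snake-in-the-box codes [9]. Splitting a formula's variables into blocks is standard [13]. The recursion in Appendix A branches on frequencies, as in Fredman and Khachiyan [4].

## 2 Model and Preliminaries

An instance has $n$ types, actions $0,\dots,K-1$ with $K\ge2$, a set $\Omega$ of $d$ states, and rewards $u(\theta,a,\omega)\in[0,1]$. The prior and the type distribution are known and have full support. In computational statements, all data are rational tables of total length $N$.

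The state $\omega$ is drawn once. In round $t$ the principal recommends a menu $m_t$, and an agent with an independently drawn type $\theta$ plays $m_t(\theta)$. As in [5, Section 5], the principal sees the *outcome*, that is, the action-reward pair, but not the type. Write $D_m(z\mid\omega)$ for the probability of outcome $z$ under menu $m$, and $U(m,\omega)$ for the mean reward. A *history* is a sequence of menus and outcomes. Given the history, the next menu is independent of the state.

**Incentive compatibility.** A *weight* is a function $f:\Omega\to\mathbb R_{\ge0}$. For $\delta\in[0,1]$, the *margin* of a menu at $f$ is
$$\mathrm{mar}_\delta(m,f)=\min_{\theta,\ a\ne m(\theta)}\ \mathbb E\big[f(\omega)\,\big(u(\theta,m(\theta),\omega)-u(\theta,a,\omega)+\delta\big)\big].$$
As a function of $f$, it is positively homogeneous, superadditive, and 2-Lipschitz in the maximum norm. We call $m$ *obedient for* $f$ if $\mathrm{mar}_0(m,f)\ge0$. Every weight has an obedient menu, made of best responses.

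Let $f_{t,m}(\omega)=\Pr[m_t=m\mid\omega]$. A policy is *$\delta$-BIC* if $\mathrm{mar}_\delta(m,f_{t,m})\ge0$ for all $t,m$, and *BIC* if this holds with $\delta=0$. It is *strictly BIC* if $\mathrm{mar}_0(m,f_{t,m})>0$ whenever $f_{t,m}\neq0$.

**Explorability and benchmarks.** Let $\mathcal M_\omega$ be the set of menus that some BIC policy recommends with positive probability in state $\omega$. The benchmark of [5] is
$$\mathrm{OPT}=\mathbb E\Big[\max_{m\in\mathcal M_\omega}U(m,\omega)\Big].$$
Define $\mathrm{OPT}_{\rm str}$ in the same way from strictly BIC policies. *Regret* at horizon $T\ge2$ is $T\cdot\mathrm{OPT}$ minus the expected total reward.

Call a weight *obtainable* if it is a positive multiple of $\Pr[E\mid\omega]$, where the event $E$ is determined by finitely many rounds of a BIC policy and by private coins.

**Lemma 2.1.** *Obtainable weights include the nonnegative constants and are closed under sums and products. If $f$ is obtainable and $m$ is obedient for $f$, then $m\in\mathcal M_\omega$ whenever $f(\omega)>0$, and $f\cdot D_m(z\mid\cdot)$ is obtainable for every $z$.*

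*Proof.* Run one BIC policy and then another, with the second ignoring the history of the first. The result is BIC, and the two runs are independent given the state. Intersecting two events gives products. Choosing between them by a coin gives sums.

For the second claim, let $E$ be the event behind $f$. Add a round that recommends $m$ on $E$, and otherwise a menu obedient for $\Pr[\neg E\mid\omega]$. Now consider the event that $E$ occurs and this round has outcome $z$. ∎

**Complexity assumption.** SETH [6] states that for every $\beta>0$ there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\beta)\nu})$.

## 3 Exact Incentives: Regret

**Theorem 3.1.** *Fix $K\ge2$. For every large $n$ there is an instance with $n$ types, $K$ actions and $4L$ states, where $L\ge K^n/n^{O(1)}$, in which $\mathrm{OPT}$ equals the full-information optimum and:*

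*(a) every BIC policy has regret at least $\min\{T,L\}/16$;*

*(b) for each $\delta\in(0,1]$, some $\delta$-BIC policy has regret $O(n^2\log(2/\delta)+n\log T)$;*

*(c) if types are public or reported, some BIC policy has regret $O(n)$.*

Taking $T=L$ shows that a regret bound $C\log T$ for BIC policies requires $C\ge K^n/n^{O(1)}$.

### 3.1 A Common Frame

We use the following frame here and in Section 4. A state is a triple $(x,e,y)$ of independent coordinates, where $x$ lies in a finite set $X$, $e$ is a uniform bit, and $y$ is uniform in $\mathbb Z_Y$. The parameter $Y\ge2$ is a power of two. Some states are designated *open*. Fix injective maps $\mathrm{code}:X\to(\frac34,1)$ and $\kappa:\mathbb Z_Y\to(\frac34,1)$ with disjoint ranges. Throughout the paper, unlisted rewards are 0.

| Type | Action 0 pays | Other actions |
|---|---|---|
| customer | $3/(2Y)$ | action $j\in\{1,\dots,Y-1\}$ pays $\mathbf 1[y=j]$ |
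| reporter | $\mathrm{code}(x)$ | |
| key $j$, for $j\in\mathbb Z_Y$ | $\kappa(j+y)$ | for key 0 only, action 1 pays $\kappa(y)$ in open states |
| probe | $\frac12$ if $e=1$, and $\frac12-\eta$ if $e=0$ | |

Each construction adds more types. The customer has probability $1-\zeta$, and all other types share $\zeta$ equally. We call the outcome $(0,\frac12)$ the *flag*. Three facts are immediate.

- **(F1)** Each $\mathbf 1[x=x_0]$ is obtainable, by observing the reporter.
- **(F2)** At a nonzero weight that does not depend on $y$, the customer's only best action is 0. If the customer and all keys play 0, their pooled outcomes do not depend on $y$.
- **(F3)** Key 0 accepts action 1 exactly when the weight is supported on open states.

### 3.2 A Long Chain of Menus

**Lemma 3.2.** *For fixed $K$ and every $h\ge2$, there are $L=K^h$ words $w_1,\dots,w_L$ of length $h+O(\log h)$ over $\{0,\dots,K-1\}$ such that:*

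*(i) if $x$ and $x'$ have different parity, then some position $i$ has $w_x(i)\ne0=w_{x'}(i)$;*

*(ii) if $x'<L$ and $w_x(i)\in\{0,\,w_{x'}(i),\,w_{x'+1}(i)\}$ for all $i$, then $x\in\{x',x'+1\}$.*

*Proof.* List all words of length $h$ as a Gray code $v_1,\dots,v_L$, so that consecutive words differ in one position. The *label* of a word consists of the number of its nonzero positions, the sum of those positions, and the sum of its letters. Write it with $b=O(\log h)$ bits. To form $w_x$, append two registers of length $2b$ to $v_x$. Register $x\bmod2$ holds the label of $v_x$ followed by its bitwise complement. The other register is zero. This gives (i).

For (ii), let $x''\in\{x',x'+1\}$ have the parity of $x$. Every 1 in the register of $w_x$ is also a 1 in the register of $w_{x''}$, so the labels agree. Let $i_0$ be the position where $v_{x'}$ and $v_{x'+1}$ differ. Outside $i_0$, every nonzero letter of $v_x$ equals the corresponding letter of $v_{x''}$.

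The two supports have equal size, so they either coincide or differ by exchanging one position for another. The sum of positions excludes an exchange. Hence the words agree outside $i_0$, and the sum of letters gives $v_x=v_{x''}$. ∎

**The instance.** Use the frame with $X=\{1,\dots,L\}$, $Y=2$, $\zeta=\frac12$ and $\eta=\frac16$. Let $\Pr[x=L]=\frac12$, with the other values equally likely. A state is open if $x=L$ and $e=1$. Let $w_{L+1}$ be the zero word, and add the following types.

- A *masker* for each position $i$. Action 0 pays $\frac12$ if $x\ge2$ and $w_x(i)\neq0$, and $\frac13$ otherwise. An action $a\ne0$ is *harmless* if $a=w_x(i)$, or if $e=1$ and $a=w_{x+1}(i)$. It pays the same as action 0 when harmless, and 0 otherwise.
- A *helper* for each parity $s\in\{0,1\}$. Action 0 pays $\frac12$ if $x\ge2$ and $x\equiv s\pmod 2$, and $\frac13$ otherwise. Action 1 pays $\frac14$ if $x\equiv s$, and $\frac23$ otherwise.

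A masker accepts a nonzero action only if it is harmless throughout the support of the weight. Helper $s$ accepts action 1 only if the support contains a state with $x\not\equiv s$.

There are $h+O(\log h)$ types. Choose the largest $h$ for which this number is at most $n$, and pad the words with zeros to reach exactly $n$ types. Then $L=K^{n-O(\log n)}$.

**Lemma 3.3.** *Under every BIC policy, the customer plays action 0 in each of the first $L$ rounds.*

*Proof.* We prove two statements about histories of the first $t-1$ rounds, by induction on $t\le L+1$.

1. Their probabilities do not depend on $y$. We therefore omit $y$ from states.
2. If $x\ge t$, every history possible in state $(x,1)$ is possible in state $(x,0)$.

Both hold for $t=1$. Assume them for some $t\le L$, and let $m$ have weight $f=f_{t,m}\ne0$. Then $f$ does not depend on $y$, and
$$f(x,1)>0\ \Longrightarrow\ f(x,0)>0\qquad\text{for all }x\ge t.\tag{1}$$
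In particular, $f$ is not supported on open states. By (F2) and (F3), the customer and the keys play 0. This proves the lemma for round $t$, and statement 1 for $t+1$.

Now let $x\ge t+1$ and $f(x,1)>0$, so that $f(x,0)>0$ too. We must show that every outcome of $m$ possible at $(x,1)$ is possible at $(x,0)$. The maskers' nonzero actions are harmless in both states. So every type except the probe has the same outcome in both, and it suffices to show that the flag is possible at $(x,0)$.

Suppose it is not. Then $m$ moves helper $x\bmod2$ off action 0, and also every masker $i$ with $w_x(i)\ne0$. Harmlessness at $(x,0)$ forces $m(i)=w_x(i)$ for these maskers. Since the helper obeys, the support of $f$ contains a state $(x',e')$ with $x'\not\equiv x$.

By Lemma 3.2(i), one of the actions $w_x(i)$ is not harmless at $(x',0)$. Hence $f(x',0)=0$ and $e'=1$, and (1) gives $x'<t$. Harmlessness at $(x',1)$ and Lemma 3.2(ii) now give $x\le x'+1\le t$, a contradiction. ∎

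**Lemma 3.4.** *$\mathrm{OPT}$ equals the full-information optimum.*

*Proof.* We use Lemma 2.1 and (F1) repeatedly. First, each $g_j=\mathbf 1[x=j,\,e=1]$ is obtainable. This holds for $j=1$, because only the probe can show the flag when $x=1$.

Given $g_{j-1}$, take $f=\mathbf 1[x=j]+\Lambda g_{j-1}$ with $\Lambda$ large. Let $m$ assign $w_j(i)$ to masker $i$, action 1 to helper $j\bmod2$, and action 0 to everyone else. This menu is obedient for $f$. When $x=j$, only the probe can show the flag under $m$. So $\mathbf 1[x=j]\cdot f\cdot D_m(\text{flag}\mid\cdot)$ is a positive multiple of $g_j$.

At the weight $g_L$, key 0 accepts action 1. The outcome $(1,\kappa(1))$ makes $g=g_L\cdot\mathbf 1[y=1]$ obtainable. At the positive weight $1+\Lambda g$ with $\Lambda$ large, the customer prefers action 1, while maskers and keys can play 0. The outcomes $(1,0)$ and $(1,1)$ then come only from the customer and reveal $y$.

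Hence, for each $x$ and $y$, some obtainable weight has support $\{(x,0,y),(x,1,y)\}$. A single menu is optimal in both of these states: the customer and the helpers best-respond, and all others play 0. It is obedient for that weight, so it is explorable in both states. ∎

*Proof of Theorem 3.1.* (a) With full information the customer earns $\frac78$ in expectation, and with action 0 she earns $\frac34$. She arrives with probability $\frac12$. By Lemmas 3.3 and 3.4, each of the first $L$ rounds contributes at least $\frac1{16}$ to regret, and no round contributes a negative amount.

(b) To *announce* an event means to recommend the best responses given only whether it occurred. We break ties toward action 0. The policy has four stages.

First, recommend the prior-optimal menu for $O(n^2\log(2/\delta))$ rounds. When $x=L$, the flag probabilities for $e=0$ and $e=1$ differ by $1/(2n-2)$. Let $E$ be the event that the reporter has shown $x=L$ and the flag frequency is closer to its value for $e=1$. By Hoeffding's inequality,
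$$\Pr[E\mid x=L,e=1]\ge\tfrac34,\qquad\Pr[E\mid x=L,e=0]\le\tfrac\delta4.$$
Thus $\Pr[e=0\mid E]\le\delta$.

Second, announce $E$ for $O(n)$ rounds, but on $E$ assign action 1 to key 0. This is $\delta$-BIC. Let $E'$ be the event that $(1,\kappa(1))$ is observed. It implies $y=1$, and it has probability at least $\frac1{32}$.

Third, for $O(n\log T)$ rounds, announce the event that $E'$ occurred or a fresh coin of bias $\frac1{64}$ shows heads. Given this event, $y=1$ has probability at least $\frac45$, so the customer plays 1 and reveals $y$. By the end of this stage, both $x$ and $y$ have been revealed with probability at least $1-1/T$.

Finally, recommend the posterior-optimal menu. This stage adds at most 1 to regret.

(c) Always recommend posterior-optimal actions. They are optimal in the true state once the reporter and one key have appeared, which takes $O(n)$ rounds in expectation. ∎

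## 4 Exact Incentives: Computation

**Theorem 4.1.**

*(a) Deciding whether $\mathrm{OPT}$ is at least a given rational is NP-complete. With three actions, it is NP-hard to distinguish $\mathrm{OPT}\ge0.83$ from $\mathrm{OPT}\le0.77$.*

*(b) Assume SETH, and fix $\alpha,\epsilon\in(0,\frac12)$ and any function $G$. No algorithm distinguishes $\mathrm{OPT}\ge1-\epsilon$ from $\mathrm{OPT}\le\epsilon$ in time $G(n)\,K^{(1-\alpha)n}\,\mathrm{poly}(N)$.*

*(c) $\mathrm{OPT}$ can be computed in time $K^n\,\mathrm{poly}(N)$.*

### 4.1 Encoding a Formula

Split the variables of a CNF formula into $k$ blocks of equal size, padding if necessary. Let $X_i$ be the set of the $q$ assignments to block $i$, and let $X$ be the disjoint union of these sets. For a clause $c$, let $Z_c\subseteq X$ consist of the block assignments that satisfy it. Set $\tau=\frac2{2k+1}$ and $\sigma=\frac1{6k^2}$, so that
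$$\tfrac1{k+1}\le\tau-\sigma,\qquad\tau+\sigma\le\tfrac1k.$$

**Claim 4.2.** *If $(v_1,\dots,v_k)$ is a satisfying assignment, the uniform distribution on $\{v_1,\dots,v_k\}$ gives mass at least $\tau+\sigma$ to each $v_i$ and each $Z_c$. If the formula is unsatisfiable, every distribution $\mu$ on $X$ has either a **light clause**, with $\mu(Z_c)\le\tau-\sigma$, or a **light block**, with $\mu(v)\le\tau-\sigma$ for all $v\in X_i$.*

*Proof.* The first statement is immediate. If nothing is light, choose $v_i\in X_i$ with $\mu(v_i)>\frac1{k+1}$ for each $i$. The remaining mass is below $\frac1{k+1}$. So every $Z_c$ contains some $v_i$, and the formula is satisfied. ∎

Use the frame of Section 3.1 with $x$ uniform on $X$ and $\eta=\sigma/4$. A state is open if $e=1$. Add a masker for each block $i$. Her action 0 pays $\frac12$, and for each $v\in X_i$ she has an action paying
$$\tfrac12+\tfrac14\big(\mathbf 1[x=v]-\tau\big).\tag{2}$$
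We handle the clauses in one of two ways.

*Version A.* For each clause $c$, give the probe an action paying
$$\tfrac12+\tfrac14\big(\tau-\mathbf 1[x\in Z_c]\big).\tag{3}$$

*Version B.* For each clause $c$, add a masker whose action 0 pays $\frac12$ and whose action 1 pays $\frac12+\frac14(\mathbf 1[x\in Z_c]-\tau)$.

**Lemma 4.3.** *In either version, if the formula is unsatisfiable, then the customer always plays 0 under a BIC policy, and $\mathrm{OPT}\le\zeta+(1-\zeta)\frac3{2Y}$. If it is satisfiable, then $\mathrm{OPT}\ge(1-\zeta)\big(1-\frac1Y+\frac3{2Y^2}\big)$.*

*Proof.* Suppose the formula is unsatisfiable. We show by induction that probabilities of histories do not depend on $y$, and that every history possible at $(x,1)$ is possible at $(x,0)$. Given this for the past rounds, (F2) and (F3) show that any menu $m$ recommended next assigns 0 to the customer and the keys. So its outcome distribution does not depend on $y$, and only the probe's action 0 can have a reward that depends on $e$.

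Apply Claim 4.2 to the posterior of $x$ given $m$. A light block keeps its masker at action 0. A light clause moves the probe off action 0 in Version A, and keeps a masker at action 0 in Version B. So whenever the probe can show the flag, a masker shows it for both values of $e$. This completes the induction, and the upper bound follows.

Now let $(v_1,\dots,v_k)$ be a satisfying assignment. The weight $f=\mathbf 1[x\in\{v_1,\dots,v_k\}]$ is obtainable. It has an obedient menu that keeps the probe at action 0 and moves every masker. Observing the flag makes $f\cdot\mathbf 1[e=1]$ obtainable.

At this last weight, key 0 accepts action 1, which makes $g_j=f\cdot\mathbf 1[e=1,y=j]$ obtainable. For $j\ne0$ and large $\Lambda$, the customer prefers action $j$ at the positive weight $1+\Lambda g_j$. So each of her actions $0,\dots,Y-1$ belongs to a menu explorable in every state. This gives the lower bound. ∎

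### 4.2 A Matching Algorithm

Let $B$ be a finite set of obtainable weights. Write $\omega\sim\omega'$ if $g(\omega)=g(\omega')$ for all $g\in B$. Write $\omega\to\omega'$ if $g(\omega)>0$ implies $g(\omega')>0$ for all $g\in B$. A weight *respects* $B$ if it is constant on the classes of $\sim$ and its support is closed under $\to$.

**Lemma 4.4.** *Every weight $f$ that respects $B$ is obtainable.*

*Proof.* The weight
$$g^*=\sum_{\omega:\,f(\omega)>0}\ \prod_{g\in B:\,g(\omega)>0}g$$
is obtainable, is constant on classes, and has the same support as $f$. So $f=g^*\psi$ for some $\psi$ that is everywhere positive and constant on classes. It remains to obtain $\psi$.

Repeat the experiments behind $B$ independently, and estimate the class from the frequencies of their events. Let $W_{C,C'}$ be the probability of answering $C'$ when the state lies in class $C$. The columns of $W$ are obtainable. As the number of repetitions grows, $W$ tends to the identity, so eventually $W^{-1}\psi$ is positive. Then $\psi=W(W^{-1}\psi)$ is obtainable. ∎

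For a menu $m$, consider the weights that respect $B$ and for which $m$ is obedient. They are closed under sums, so one of them, $f_m$, has a support containing all the others. It can be found in polynomial time as follows. Use linear programming to find a maximal-support solution $f$ of the obedience and class constraints. If $\omega\to\omega'$ and $f(\omega)>0=f(\omega')$, impose $f(\omega)=0$ and repeat.

Our algorithm starts with $B=\emptyset$. While some $f_m\cdot D_m(z\mid\cdot)$ fails to respect $B$, it adds that weight to $B$. The added weight is obtainable by Lemmas 2.1 and 4.4. Each addition removes a pair from $\sim$ or $\to$, so there are at most $2d^2$ additions. The linear programs depend on $B$ only through these two relations, so bit lengths stay polynomial.

**Lemma 4.5.** *At termination, $m\in\mathcal M_\omega$ if and only if $f_m(\omega)>0$.*

*Proof.* Sufficiency follows from Lemmas 2.1 and 4.4. For necessity, fix a BIC policy. We show by induction that the probability of each history, as a function of the state, respects $B$.

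If this holds before round $t$, then $f_{t,m}$ respects $B$, so its support lies in that of $f_m$. Let $g$ be the probability of one history followed by $m$. Then $g$ respects $B$ and is supported inside the support of $f_m$.

Suppose $g(\omega)>0$, and recall that $f_m$ and every $f_mD_m(z\mid\cdot)$ respect $B$. If $\omega\sim\omega'$, it follows that $D_m(z\mid\omega)=D_m(z\mid\omega')$. If $\omega\to\omega'$ and $D_m(z\mid\omega)>0$, it follows that $D_m(z\mid\omega')>0$. Hence $gD_m(z\mid\cdot)$ respects $B$, which completes the induction. ∎

*Proof of Theorem 4.1.* (c) Each iteration scans the $K^n$ menus, spending polynomial time on each. Lemma 4.5 then yields $\mathrm{OPT}$.

(a) A certificate lists the pairs $(m,z)$ used in the additions, and one menu for each state. The verifier recomputes the weights and checks that each state's menu has $f_m(\omega)>0$. For hardness, take Version B with one variable per block, $Y=2$ and $\zeta=\frac1{20}$. It has three actions, and Lemma 4.3 gives the stated gap.

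(b) Take Version A with $Y\ge3/\epsilon$ and $\zeta=1/Y$, which gives the required gap. Fix $k$ and the clause width, and let the number $\nu$ of variables grow. Then $q=2^{\lceil\nu/k\rceil}$ eventually exceeds both $Y$ and the number of clauses. So we have $K=q+1$, $n=k+Y+3$ and $N\le q^3$.

An algorithm with running time $G(n)K^{(1-\alpha)n}N^{c_0}$ would decide satisfiability in time $O(q^{(1-\alpha)k+Y+3+3c_0})$. For a large $k$ that does not depend on the clause width, this is $O(2^{(1-\alpha/2)\nu})$, contradicting SETH. ∎

The hardness already appears at polynomial horizons.

**Corollary 4.6.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(N,T)$ implements, for all instances and horizons, a BIC policy that earns a fixed positive fraction of the best BIC reward for that horizon.*

*Proof.* Take Version B with one variable per block, a large constant $Y$, and $\zeta=1/Y$. Suppose the formula is satisfiable, and fix $j\ne0$. The reporter, flag and key steps of Lemma 4.3 can be run in three consecutive rounds. They yield an event $E_j$ that implies $y=j$ and has probability at least $1/\mathrm{poly}(N)$.

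The customer accepts action $j$ on the union of $E_j$ and a coin of bias $\Pr[E_j]/3$. Polynomially many independent repetitions, over all $j$, therefore reveal $y$ with high probability. So some BIC policy earns $T/2$ at a horizon $T=\mathrm{poly}(N)$.

A policy that keeps the customer at action 0 earns at most $5T/(2Y)$. For large $Y$, the assumed algorithm must thus move her with constant probability. On an unsatisfiable formula it never does. Simulating it decides satisfiability with one-sided error. ∎

## 5 Approximate Incentives

Any positive slack removes the computational obstacle, although the benchmark itself remains hard to compute.

**Theorem 5.1.** *For every rational $\delta\in(0,1]$ there is a $\delta$-BIC policy with regret $O(\log T)$, with an instance-dependent constant. Its menus and weights can be computed in time polynomial in $N$ and the length of $\delta$.*

### 5.1 Partitions

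This subsection is also used in Section 6. For a partition $\mathcal Q$ of $\Omega$, a *$\mathcal Q$-weight* is a nonzero weight that is constant on cells. A menu is *weakly available* if $\mathrm{mar}_0(m,f)\ge0$ for some $\mathcal Q$-weight $f$, and *strictly available* if the inequality can be made strict. It *splits* $\mathcal Q$ if its outcome distribution varies within a cell. Let
$$V(\mathcal Q)=\sum_{C\in\mathcal Q}\max_m\ \mathbb E\big[\mathbf 1_C(\omega)\,U(m,\omega)\big],$$
which can be computed type by type.

**Lemma 5.2.** *If no weakly available menu splits $\mathcal Q$, then $\mathrm{OPT}\le V(\mathcal Q)$. The same holds for strictly available menus and $\mathrm{OPT}_{\rm str}$.*

*Proof.* By induction on rounds, the law of the history is constant on cells: each recommended menu is then available, so its outcome distribution is constant on cells. In particular, an explorable menu has $U(m,\omega)=\mathbb E[U(m,\cdot)\mid C]$ for $\omega\in C$. ∎

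Fix $\delta\in[0,1]$. Call $m$ *usable* at $\mathcal Q$ if $\mathrm{mar}_\delta(m,f)>0$ for some $\mathcal Q$-weight $f$, its *witness*.

**Lemma 5.3.** *Let $\mathcal Q_0$ be the trivial partition, and let $m_0$ be usable at it. For $j=1,\dots,J$, let $m_j$ be usable at $\mathcal Q_{j-1}$, and let $\mathcal Q_j$ refine $\mathcal Q_{j-1}$ according to the outcome distribution of $m_j$. Suppose each cell $C$ of $\mathcal Q_J$ has a menu $m_C$ that is optimal given $C$ and usable at $\mathcal Q_J$. Then some policy earns $T\cdot V(\mathcal Q_J)-O(\log T)$, and every menu it recommends has positive $\delta$-margin.*

*Proof.* By continuity and scaling, we can choose $\gamma>0$ and witnesses with values in $[\gamma,1]$ and margins at least $4\gamma$. The witness of $m_0$ is the constant 1. Put $\beta=\gamma^2/(2dT)$.

Given an estimate $\hat\omega$, to *offer* a menu $m$ with witness $f$ means to recommend $m$ with probability $\gamma f(\hat\omega)$, and $m_0$ otherwise. Suppose that, in every state, $\hat\omega$ lies in the wrong cell with probability at most $\beta$. The weights of the two branches are then within $\gamma\beta$ of $\gamma f$ and within $\gamma$ of 1. So their margins are at least $2\gamma^2$ and $2\gamma$.

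In phase $j$, offer $m_j$ for $O(\log(1/\beta))$ rounds, using the estimate from the earlier phases. Each round samples $m_j$ with probability at least $\gamma^2$. There are finitely many candidate distributions, so Hoeffding's inequality identifies the true one with error probability at most $\beta/J$. Let $\hat\omega$ be a state consistent with all identified distributions, or any state if there is none. By a union bound, its cell is wrong with probability at most $\beta$.

After phase $J$, with probability $1-1/T$ recommend $m_C$ for the cell containing $\hat\omega$. Otherwise offer $m_C$ for a uniformly random cell $C$. For each $C$, the two branches recommending $m_C$ have total margin at least $-2\beta+2\gamma^2/(dT)>0$. Superadditivity covers the case where several branches use the same menu. Each of these rounds earns at least $V(\mathcal Q_J)-\beta-1/T$. ∎

### 5.2 Moving One Type at a Time

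**Lemma 5.4.** *A weakly available menu that splits $\mathcal Q$ can be found in polynomial time, if one exists.*

*Proof.* Let $m_0$ be prior-optimal. By linear programming, find the set $A_\theta$ of actions that are optimal for type $\theta$ at some $\mathcal Q$-weight. For each $\theta$ and $a\in A_\theta$, move along the segment from the weight 1 to such a weight.

Weighted rewards are affine along this segment, so best responses change at no more than $nK^2$ points. At these points and at the endpoints, switch the indifferent types one at a time. This gives a polynomially long sequence of weakly available menus, from $m_0$ to a menu that assigns $a$ to $\theta$, in which neighbors differ in one type.

Suppose no menu in these sequences splits $\mathcal Q$. When a type $\theta'$ moves from $b$ to $b'$, the outcome distribution changes by moving mass $\Pr[\theta']$ from $(b,u(\theta',b,\omega))$ to $(b',u(\theta',b',\omega))$. Both rewards must therefore be constant on cells. Hence, whenever $|A_\theta|\ge2$, every action in $A_\theta$ has a reward that is constant on cells. A weakly available menu differs from $m_0$ only in such types and actions, so it does not split $\mathcal Q$ either. ∎

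*Proof of Theorem 5.1.* Start from the trivial partition, and refine it using Lemma 5.4 until no weakly available menu splits it. This takes fewer than $d$ steps. Since $\delta>0$, every weakly available menu is usable, including a menu that is optimal given a cell. Apply Lemmas 5.2 and 5.3. ∎

## 6 Strict Incentives

Lemma 5.4 asks indifferent agents to break ties as instructed. We now determine the cost of giving up this power. An instance is *nondegenerate* if, for each type, the $K$ actions have distinct prior mean rewards.

**Theorem 6.1.** *Consider nondegenerate instances.*

*(a) $\mathrm{OPT}_{\rm str}$ can be computed in time $n^{O(\log n)}K^{\log_2n}\,\mathrm{poly}(N)$. Some strictly BIC policy earns $T\cdot\mathrm{OPT}_{\rm str}-O(\log T)$, with an instance-dependent constant.*

*(b) Assume SETH, and fix $\alpha,\epsilon\in(0,\frac12)$ and any function $G$. No algorithm distinguishes $\mathrm{OPT}_{\rm str}\ge1-\epsilon$ from $\mathrm{OPT}_{\rm str}\le\epsilon$ in time $G(n)\,K^{(1-\alpha)\log_2n}\,\mathrm{poly}(N)$.*

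### 6.1 Finding an Informative Menu

*Proof of Theorem 6.1(a).* Fix a partition $\mathcal Q$, and let $R$ be the open orthant of positive $\mathcal Q$-weights. By nondegeneracy, the weights at which a type ties two given actions lie in a proper hyperplane. Away from these hyperplanes there is a unique best-response menu $m(f)$. The strictly available menus are exactly these, and each occurs on an open subset of $R$.

Fix states $\omega,\omega'$ in one cell and an outcome $z=(a,r)$. Let $P_\theta$ be the set of weights at which $a$ is the unique best action of $\theta$. It is an intersection of $K-1$ open halfspaces. For almost every $f\in R$,
$$D_{m(f)}(z\mid\omega)-D_{m(f)}(z\mid\omega')=\sum_\theta c_\theta\,\mathbf 1_{P_\theta}(f),$$
where $c_\theta=\Pr[\theta]\big(\mathbf 1[u(\theta,a,\omega)=r]-\mathbf 1[u(\theta,a,\omega')=r]\big)$.

So a strictly available menu splits $\mathcal Q$ exactly when one of these polynomially many sums is nonzero on an open set. Each sum has $n$ terms and at most $nK$ halfspaces. Lemma A.1 finds such a set, and hence such a menu, within the stated time.

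Refine the trivial partition until no strictly available menu splits it, and call the result $\mathcal Q^*$. For a cell $C$, consider the weight $\mathbf 1_C+\xi$. The difference between two actions' weighted rewards is affine in $\xi$, with nonzero slope by nondegeneracy. So for all small $\xi>0$ there is a single strict best-response menu $m_C$. By continuity, it is optimal given $C$.

Lemma 5.3 with $\delta=0$ now gives a strictly BIC policy earning $T\cdot V(\mathcal Q^*)-O(\log T)$. No such policy earns more than $T\cdot\mathrm{OPT}_{\rm str}$, so $\mathrm{OPT}_{\rm str}\ge V(\mathcal Q^*)$. Lemma 5.2 gives equality. ∎

### 6.2 Hiding by Inclusion–Exclusion

*Proof of Theorem 6.1(b).* Encode a formula of fixed clause width as in Section 4.1, with $k$ fixed and $\nu$ large. Let $Y=2^\ell\ge3/\epsilon$, so that $Y\ge8$. The state $(x,y)$ is uniform on $X\times\mathbb Z_Y$, and $y_1,\dots,y_\ell$ are the bits of $y$.

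The actions are $0,\dots,Y-1$, one further action for each $v\in X$, and one for each clause. Keep the customer and the reporter of Section 3.1, with $\zeta=1/Y$. The only other types are the pairs $(S,j)$ with $S\subseteq\{1,\dots,k\}$ and $1\le j\le\ell$. For type $(S,j)$:

- action 0 pays $\frac12+(-1)^{|S|+y_j}\frac j{8\ell}$;
- action $v\in X_i$ pays (2) if $i\in S$;
- the action of clause $c$ pays (3).

Finally, number the actions $0,\dots,K-1$, and replace each reward $u$ of action $a$ by $(1-\lambda)u+\lambda a/K$, where $\lambda=q^{-2}$. Distinct prior means of a type differed by $\Omega(1/q)$, so the new instance is nondegenerate for large $\nu$. The change preserves equality of outcomes and every comparison with a constant gap. We quote the original rewards below.

*Unsatisfiable formula.* Let $\mathcal Q$ be the partition by $x$, and let $m$ be strictly available. Under its weight $y$ is uniform. So the customer plays 0, and action 0 has mean $\frac12$ for every $(S,j)$. Apply Claim 4.2 to the posterior of $x$.

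If a clause is light, every $(S,j)$ prefers its action to action 0. Then no observed reward depends on $y$.

If block $i$ is light, pair $(S,j)$ with $(S\triangle\{i\},j)$. Both types rank every action in $X_i$ below action 0, and they have equal means on all other actions. So their unique best responses coincide. If that response is 0, their two rewards are $\frac12\pm\frac j{8\ell}$ in some order, whatever $y$ is. Otherwise, neither reward depends on $y$.

Thus $m$ does not split $\mathcal Q$, and Lemma 5.2 gives $\mathrm{OPT}_{\rm str}\le V(\mathcal Q)\le3/Y\le\epsilon$.

*Satisfiable formula.* Because of the reporter, the final partition $\mathcal Q^*$ of part (a) determines $x$. So $\mathbf 1[x\in\{v_1,\dots,v_k\}]$ is a $\mathcal Q^*$-weight, where $(v_1,\dots,v_k)$ is a satisfying assignment. At this weight each $(\emptyset,j)$ strictly prefers action 0. Every other $(S,j)$ prefers the actions $v_i$ with $i\in S$, and the perturbation selects a unique one.

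The resulting menu is strictly available, and its outcomes with action 0 determine every $y_j$. Hence $\mathcal Q^*$ consists of singletons, and $\mathrm{OPT}_{\rm str}\ge(1-\lambda)(1-1/Y)^2\ge1-\epsilon$.

*Running time.* We have $n=\ell2^k+2$, so $\log_2n\le k+\ell+1$. Also $K=O(q)$ and $N\le q^3$. The assumed algorithm would therefore run in time $O(q^{(1-\alpha)k+O(1)})$, where the constant in the exponent depends on neither $k$ nor the clause width. For large $k$ this contradicts SETH. ∎

## Appendix A: Testing a Signed Sum of Polyhedra

**Lemma A.1.** *Let $R$ be a nonempty polyhedron given by rational linear equations and strict inequalities. Let $F=\sum_{i=1}^sc_i\mathbf 1_{P_i}$, with rational $c_i$, where the $P_i$ are intersections of open rational halfspaces, $M\ge1$ in total. In time $s^{O(\log s)}M^{\log_2s}$ times a polynomial in the input length, one can decide whether $F=0$ almost everywhere on $R$. If not, one can find a nonempty polyhedron, open in $R$, on which $F$ is a nonzero constant.*

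*Proof.* Put $\rho=1/(4+\log_2s)$. Each recursive call has a *budget* $b$ that bounds its number of terms, initially $b=s$. A call with no terms returns at once.

A call first cleans its input by linear programming. It deletes each halfspace that contains $R$, and each term with a halfspace disjoint from $R$. Every remaining halfspace cuts $R$ along a hyperplane of its affine hull, called a *wall*. Identify equal walls, and delete the terms that use both sides of a wall. Let $s_H^+$ and $s_H^-$ count the terms that use each side of wall $H$. Apply the first rule that fits.

1. *Some wall has $\min(s_H^+,s_H^-)\ge\rho b$.* Recurse on both sides of it, each with budget $(1-\rho)b$.

2. *Some wall has $\max(s_H^+,s_H^-)\ge(1-\rho)b/2$.* Say the maximum is $s_H^+$. These terms vanish on the negative side, so recurse there with budget $(1+\rho)b/2$. If that call finds nothing, replace $R$ by its positive side, clean again, and return to the rules with the same budget.

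3. *Otherwise,* every wall has $s_H^++s_H^-<(1+\rho)b/2$. Define the *jump* $J_H$ as the sum of the terms using the positive side of $H$ minus those using the negative side, with their halfspaces along $H$ removed. For every wall $H$, test $J_H$ on $R\cap H$ with budget $(1+\rho)b/2$.

Rules 1 and 2 only divide the domain. For rule 3, consider a point of $R\cap H$ on no other wall. The value of $J_H$ there is the difference between the values of $F$ on the two adjacent cells of the wall arrangement.

If all jumps vanish almost everywhere, then $F$ has the same value on all cells, because the cells in the convex set $R$ are connected by adjacency. Evaluating $F$ on one cell finishes the call. If some jump is nonzero on a returned polyhedron, fix the sides of the other walls one at a time while keeping it nonempty. Then $F$ is nonzero on one of the two adjacent cells, and we return that cell. All regions are described by the original linear forms, so each call does polynomial work.

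Each call makes at most two calls under rule 1. It makes at most $M$ calls under rules 2 and 3 together, since each use of rule 2 removes a wall. A call with at least one term has budget at least 1. So the path leading to it has at most $A_1=\rho^{-1}\ln s$ steps of rule 1, and the number of its other steps is at most
$$\frac{\log_2s}{1-\log_2(1+\rho)}\le\frac{\log_2s}{1-2\rho}\le(1+4\rho)\log_2s\le\log_2s+4=:A_2.$$
There are at most $2^{A_1+A_2+1}$ ways to order the two kinds of steps, and at most $2^{A_1}M^{A_2}$ calls for each order. The total is $O(M^4)\cdot s^{O(\log s)}M^{\log_2s}$. Calls with no terms add a factor of at most $M+3$. ∎
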